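# Approximation of Ellipsoids Using Bounded Uncertainty Sets and Θ(n log n) Plane Rotations

Claude

*Autonomous unpublished manuscript*

**Abstract**

One bounded (budgeted) uncertainty set approximates the $n$-dimensional ball only with a ratio of about $n^{-1/4}$. By Kashin's theorem, the intersection of two such sets attains a constant ratio if one of them is turned by a uniformly random rotation. Such a rotation is a product of about $n^2/2$ plane (Givens) rotations. We determine how many plane rotations are needed.

For all large $n$, we show that $O(n\log n)$ plane rotations give the ratio $1/11$ with two sets. They also give any fixed ratio below $\sqrt{2/\pi}$, with a number of sets and an implied constant that depend only on the ratio. Conversely, a fixed number of sets needs at least $(\rho^2/2-o(1))\,n\log_2 n$ plane rotations for a fixed ratio $\rho$, and cannot exceed the ratio $\sqrt{2/\pi}+o(1)$. The results apply to every ellipsoid, in coordinates in which it is a ball.

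In particular, Kashin's decomposition with constant distortion can be realized by a rotation that is as cheap, up to a constant factor, as the fast Fourier transform.

**Keywords** Robust optimization; Bounded uncertainty sets; Kashin decomposition; Givens rotations; Lower bounds.

## 1 Introduction

A robust linear program with ellipsoidal uncertainty is a conic program. With the bounded uncertainty sets of Bertsimas and Sim [6], it remains linear. This makes it natural to ask how well the second kind of set can imitate the first.

Extending work of Bertsimas, Pachamanova and Sim [5], Chassein [8] computed the largest factor $\rho$ for which a rotated bounded uncertainty set fits between an ellipsoid and its copy scaled by $\rho$. This factor is $(1+o(1))n^{-1/4}$. He asked which other tractable polytopes do better. In his experiments, the rotation is a product of $r$ plane rotations, and the solution time grows with $r$.

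We study intersections of a few rotated bounded uncertainty sets and treat $r$ as the resource to be minimized.

### 1.1 Contribution

Kashin's theorem [17, 23] provides an orthogonal matrix $Q$ and an absolute constant $\rho>0$ with
$$\max(\|x\|_1,\|Qx\|_1)\ge \rho\sqrt n\,\|x\|_2\qquad\text{for all }x\in\mathbb R^n .$$
Hence two sets achieve a constant ratio. The matrix is drawn from the Haar measure, and almost surely it needs $n(n-1)/2$ plane rotations. We prove the following for all large $n$.

- The inequality holds with $\rho=1/11$ for a product of $O(n\log n)$ plane rotations (Theorem 4.1).
- Every fixed ratio below $\sqrt{2/\pi}$ is attained by a bounded number of sets and $O(n\log n)$ plane rotations. The same matrices embed $\ell_2^n$ into $\ell_1^{O(n)}$ with distortion $1+\varepsilon$, using $O(n\log n)$ arithmetic operations, for every fixed $\varepsilon>0$ (Theorem 4.2).
- For a fixed number of sets and a fixed ratio, the order $n\log n$ is necessary, whatever the widths and budgets of the sets. The constant $\sqrt{2/\pi}$ cannot be increased (Theorems 5.1 and 5.2).

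The upper bounds come from a comparison principle (Theorem 3.4). It gives a random product of $O(n\log n)$ plane rotations that inherits the exponential tail bounds of a Haar rotation applied to a fixed vector, up to any fixed perturbation.

The earlier fast constructions known to us lose an unbounded factor in the distortion, the dimension or the running time. Subsets of the Fourier or Walsh basis give polylogarithmic distortion [10, 20]. The explicit constructions of Indyk [14] and of Guruswami, Lee and Razborov [11] have superlinear dimension and unbounded distortion, respectively. Guruswami, Lee and Wigderson [12] and Indyk and Szarek [15] obtain constant distortion from dense blocks of size $n^a$, with constants that deteriorate as $a\to0$. A randomized cosine transform serves as a practical replacement for Kashin's matrix in [9].

Our proofs borrow several ideas. Lemma 3.1 combines a theorem of Rudelson and Vershynin [22] with the expander-based amplification of Alon, Edmonds and Luby [3]. Related amplification of Euclidean mass appears in [11, 12, 14]. Alternating a transform with random signs, and separating large from small entries, are familiar from fast dimension reduction [2, 18]. Section 4 applies our comparison principle to classical arguments for Haar rotations [7, 23]. Theorem 5.1 uses Ailon's matrix entropy [1].

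Our constants are very large, and the construction is probabilistic. The lower bounds concern rotated bounded uncertainty sets only. General lifted polytopes can approximate the ball with smaller linear programs [4].

### 1.2 Structure of the Paper

Section 2 defines the problem. Section 3 constructs the random rotation, and Section 4 derives the approximations. Section 5 contains the lower bounds. Section 6 treats general ellipsoids, and Section 7 lists open questions. Quoted theorems and small lemmas are collected in the Appendix.

## 2 Notation

We write $|x|$ for the Euclidean norm, $\mathcal B$ for the unit ball of $\mathbb R^n$, $\mathbb S$ for the unit sphere, and $\sigma$ for the uniform probability measure on $\mathbb S$. For a closed set $Z\subset\mathbb S$, the set $Z_\varepsilon$ consists of the points of $\mathbb S$ at distance at most $\varepsilon$ from $Z$.

For $T\subset[n]=\{1,\dots,n\}$, the vector $x_T$ agrees with $x$ on $T$ and vanishes elsewhere. A vector is *$s$-sparse* if it has at most $s$ nonzero entries. Logarithms have base 2. The words "large $n$" allow a threshold that depends on the fixed parameters.

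For positive widths $a\in\mathbb R^n$ and a budget $\Gamma>0$, the *bounded uncertainty set* is
$$\mathcal U(a,\Gamma)=\Big\{x:\ |x_i|\le a_i\ \ \forall i\in[n],\quad \sum_{i=1}^n |x_i|/a_i\le\Gamma\Big\}.$$

A *plane rotation* rotates two coordinates and fixes the others. A *sign matrix* is a diagonal matrix with diagonal entries $\pm1$. In a *random sign matrix*, these entries are independent and uniform.

For an orthogonal matrix $Q$, let $\operatorname{cost}(Q)$ be the least $r$ such that $Q$ is a product of $r$ plane rotations and a sign matrix. Sign matrices can be moved to either end of such a product. They leave $\mathcal U(a,\Gamma)$ invariant, so allowing them creates no additional rotated sets.

The cost is subadditive under products and invariant under transposition. An orthogonal $b\times b$ matrix costs at most $b^2/2$, by Givens elimination. A permutation of $n$ coordinates costs at most $n$. The normalized Walsh–Hadamard matrix of order $N$ costs at most $\frac N2\log N$.

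For $k$ sets and $r$ plane rotations, the ratio approximation problem is
$$
\begin{aligned}
\rho(n,k,r)=\sup\ \ &\rho &&\text{(AP-R}(k,r))\\
\text{s.t. }\ &\rho\mathcal B\subset\{x:\ Q_jx\in\mathcal U(a^j,\Gamma_j)\ \ \forall j\in[k]\}\subset\mathcal B,\\
&\textstyle\sum_{j=1}^k\operatorname{cost}(Q_j)\le r .
\end{aligned}
$$
The variables are $\rho$, the widths, the budgets and the orthogonal matrices $Q_j$. By [8], $\rho(n,1,r)=(1+o(1))n^{-1/4}$ for every $r$.

With $\Gamma_j=1$ and all widths equal to $\rho\sqrt n$, the first inclusion is automatic. The second holds if
$$\max_{j\in[k]}\|Q_jx\|_1\ge\rho\sqrt n\,|x|\qquad\text{for all }x. \tag{1}$$

## 3 Fast Random Rotations

We begin with a cheap isometry into a space of larger dimension whose range contains only well-spread vectors.

**Lemma 3.1.** *There is an absolute constant $c_1\in(0,1)$ with the following property. For large $n$, there are integers $m,N$ with $c_1n\le m\le N\le n/2$ and an orthogonal $N\times N$ matrix $W$ of cost $O(n\log n)$ whose first $m$ columns form a matrix $G$ with*
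$$\|Gx\|_1\ge c_1\sqrt n\,|x|\qquad\text{for all }x\in\mathbb R^m .$$

*Proof.* Let $b=8^t$ be the largest power of 8 not exceeding $\log n$. Let $q$ be the largest power of 4 with $2^{41}bq\le n/2$. Put
$$N_0=bq,\qquad m=N_0/2,\qquad N=2^{41}N_0 .$$
Then $n/8<N\le n/2$. We define $G$ as a composition of isometries.

*The first map.* Let $H$ be the normalized Walsh–Hadamard matrix of order $N_0$, so that $H^2=I$. Put $s=c_0N_0/\log^4N_0$, with $c_0$ from Theorem A.1. By Markov's inequality, the supremum in that theorem is at most $1/2$ with probability at least $3/4$. Also, $|\Omega|\le m$ with probability at least $1/2$. Hence there is a set $\Omega$ with $|\Omega|\le m$ and $|(Hz)_\Omega|\ge|z|/3$ for all $s$-sparse $z$.

Place $x\in\mathbb R^m$ on $m$ coordinates outside $\Omega$, apply $H$, and call the result $y^0$. Then $(Hy^0)_\Omega=0$. For $|T|\le s$, we obtain
$$|y^0_T|/3\le|(Hy^0_T)_\Omega|=|(Hy^0_{T^c})_\Omega|\le|y^0_{T^c}| .$$
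Therefore
$$|y^0_{T^c}|\ge|x|/4\qquad\text{whenever }|T|\le s. \tag{2}$$

*Forty layers.* Let $\kappa$ and $K_d$ be as in Theorem A.2, and put $\alpha=\kappa^2/4$. Any $\alpha$-fraction of the $2d$ entries of $K_dz$ has $\ell_1$-norm at most $\frac\kappa2\sqrt{2d}\,|z|$. So the remaining entries have Euclidean norm at least $\frac\kappa2|z|$.

Let $\Lambda$ be the $t$-th power of the $q\times q$ matrix in Theorem A.3. Its row and column sums equal $b$. On the orthogonal complement of the all-ones vector, the squared norm of $\Lambda/b$ is at most $(25/32)^t\le b^{-1/9}$.

For $l=0,\dots,40$, the vector $y^l$ consists of $q$ blocks of length $2^lb$. To obtain $y^{l+1}$, apply $K_{2^lb}$ to each block of $y^l$. Then permute the entries, by a fixed permutation, so that block $u$ sends $2^{l+1}\Lambda_{uv}$ entries to block $v$.

Let $J\subset[q]$ with $|J|\le\alpha q/2$. Let $J^-$ be the set of blocks that send more than an $\alpha$-fraction of their entries to $J$. We have
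$$\Big|\tfrac1b\Lambda\mathbf 1_J-\tfrac{|J|}q\mathbf 1\Big|^2\le b^{-1/9}|J| ,$$
and the entries of this vector in $J^-$ exceed $\alpha/2$. Hence $|J^-|\le\tau|J|$, where $\tau=4\alpha^{-2}b^{-1/9}$. Summing the squared contributions of the blocks outside $J^-$ gives
$$|y^{l+1}\text{ outside the blocks }J|\ \ge\ \tfrac\kappa2\,|y^{l}\text{ outside the blocks }J^-| .$$

Since $b>(\log n)/8$ and $40/9>4$, we have $\tau\le1$ and $\tau^{40}\le c_0/\log^4N_0$ for large $n$. Applying the last inequality forty times leads to a set of blocks of $y^0$ with at most $s$ coordinates in total. By (2),
$$|y^{40}\text{ outside the blocks }J|\ge\tfrac14(\kappa/2)^{40}|x|\qquad\text{whenever }|J|\le\alpha q/2 .$$

*The last map.* We obtain $Gx$ by applying $K_{2^{40}b}$ to each block $y^{40}_u$. Lemma A.5, applied to the vector of block norms, gives
$$\|Gx\|_1\ge\kappa\sqrt{2^{41}b}\,\sum_u|y^{40}_u|\ge\kappa\sqrt{2^{41}b}\,\sqrt{\alpha q/2}\cdot\tfrac14(\kappa/2)^{40}|x| .$$
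The right-hand side is an absolute constant times $\sqrt N|x|$.

Each $K_d$ amounts to padding with zeros and applying an orthogonal $2d\times2d$ matrix. All padding can be done at the start, which defines $W$. The matrix $H$ costs $O(n\log n)$. Each of the 41 later stages costs $O(qb^2+n)=O(n\log n)$. □

The next lemma removes the increase in dimension. Each group of coordinates is turned by a small angle towards a copy of the range of $G$. Random signs prevent these motions from cancelling.

**Lemma 3.2.** *There are absolute constants $\delta,\eta\in(0,1)$ such that, for large $n$, some orthogonal $n\times n$ matrix $R$ of cost $O(n\log n)$ satisfies*
$$|(Rx)_T|\le\eta|x|\qquad\text{for all }\delta n\text{-sparse }x\text{ and all }|T|\le\delta n .$$

*Proof.* Let $p=\lceil1/c_1\rceil$. Cover $[n]$ by sets $I_1,\dots,I_p$ of size $m$, which may overlap. Let $P_j:\mathbb R^n\to\mathbb R^m$ be the restriction to $I_j$. Since $N\le n-m$, we can insert zero rows into $G$ to obtain an $n\times m$ matrix $G_j$ whose rows in $I_j$ vanish.

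With independent random sign matrices $D_1,\dots,D_p$, put
$$M_j=D_jG_jP_j,\qquad A_j=M_j-M_j^T,\qquad A=A_1+\dots+A_p .$$
The columns of $P_j^T$ and of $D_jG_j$ together form an orthonormal system. Thus $A_j$ has operator norm 1. The matrix $\exp(\phi A_j)$ rotates $m$ mutually orthogonal planes by the angle $\phi$, each plane being spanned by corresponding columns of these two matrices.

Up to signs, a copy of $W$ acting outside $I_j$ maps $m$ coordinate planes to these planes. Therefore
$$\operatorname{cost}(\exp(\phi A_j))\le2\operatorname{cost}(W)+m. \tag{3}$$

*One sparse vector.* Suppose $\delta\le c_1^2/8$, and fix a $\delta n$-sparse unit vector $x$. Choose $j$ with $|P_jx|\ge p^{-1/2}$, and put $z=G_jP_jx$. Then $\|z\|_1\ge c_1\sqrt n|z|$.

The entries of $z$ with absolute value below $c_1|z|/(2\sqrt n)$ contribute at most $c_1\sqrt n|z|/2$ to $\|z\|_1$. By Cauchy–Schwarz, there are at least $c_1^2n/4$ other entries. So there is a set $L$, disjoint from the support of $x$, with
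$$|L|\ge c_1^2n/8,\qquad |z_i|\ge\frac{c_1}{2\sqrt{pn}}\quad\text{for all }i\in L .$$

Condition on all signs except $(D_j)_{ii}$, $i\in L$. Each vector $M_l^Tx=P_l^TG_l^TD_lx$ depends only on signs in the support of $x$, so it is now fixed. The vectors $M_lx$ with $l\ne j$ are also fixed. Hence
$$(Ax)_i=h_i+(D_j)_{ii}z_i\qquad(i\in L)$$
with fixed numbers $h_i$.

For each $i\in L$, at least one of the two signs gives $|(Ax)_i|\ge|z_i|$. By Theorem A.4(a), this inequality holds for at least $|L|/4$ indices, except with probability $2e^{-|L|/8}$. Thus there is an absolute constant $c_2\in(0,1)$, independent of $\delta$, such that for large $n$
$$\mathbb P\big(\|Ax\|_1<c_2\sqrt n\big)\le e^{-c_2n}.$$

*All sparse vectors.* Take the nets of Lemma A.6 with $\beta=\delta$ and $\xi=c_2/(2p)$. For small enough $\delta$, they have fewer than $e^{c_2n}$ points in total. So we can fix signs for which $\|Ax\|_1\ge c_2\sqrt n$ at every net point. Since $\|A\|\le p$, it follows that
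$$\|Ax\|_1\ge c_2\sqrt n/2\qquad\text{for every }\delta n\text{-sparse unit vector }x .$$

*The matrix $R$.* Put $\phi=c_2/(4p^2)$ and $R=\exp(\phi A_1)\cdots\exp(\phi A_p)$. Its cost is $O(n\log n)$ by (3). Expanding the exponentials gives
$$\|R-I-\phi A\|\le e^{p\phi}-1-p\phi\le p^2\phi^2 .$$
For a $\delta n$-sparse unit vector $x$ and $|T|\le\delta n$, we obtain
$$\|(Rx)_{T^c}\|_1\ge\phi\|Ax\|_1-p^2\phi^2\sqrt n-\|x\|_1-\|(Rx)_T\|_1\ge\Big(\frac{\phi c_2}4-2\sqrt\delta\Big)\sqrt n .$$
After decreasing $\delta$ once more, this yields $|(Rx)_{T^c}|\ge\phi c_2/8$. Take $\eta=\sqrt{1-(\phi c_2/8)^2}$. □

The matrix $R$ spreads a small fixed part of every sparse vector. Iteration spreads almost all of it.

**Lemma 3.3.** *For every $\varepsilon\in(0,1)$, there are $\beta\in(0,1)$ and $c,C>0$ with the following property. For large $n$, there is a random orthogonal matrix $F$, always of cost at most $Cn\log n$, such that for each $x\in\mathbb S$*
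$$\mathbb P\big(|(Fx)_T|\le\varepsilon\ \text{ for all }|T|\le\beta n\big)\ge1-e^{-cn}.$$

*Proof.* Choose $\ell$ with $\eta^{\ell-1}\le\varepsilon/4$. With new independent random sign matrices, put $F=RD_\ell\cdots RD_1$.

Starting from $x^1=x$, split $x^t=s^t+f^t$, where $s^t$ keeps the $\lfloor\delta n\rfloor$ entries of largest absolute value, and set $x^{t+1}=RD_ts^t$. Then $|x^t|\le1$, so $\|f^t\|_\infty\le(\delta n)^{-1/2}$ by Lemma A.5. Lemma 3.2 gives $|s^{t+1}|\le\eta|s^t|$. Hence $|x^{\ell+1}|=|s^\ell|\le\varepsilon/4$.

Put $F_\ell=R$ and $F_t=F_{t+1}D_{t+1}R$ for $t<\ell$. By linearity,
$$Fx=x^{\ell+1}+\sum_{t=1}^\ell F_tD_tf^t .$$
The vector $f^t$ depends only on $D_1,\dots,D_{t-1}$. The matrix $F_t$ depends only on $D_{t+1},\dots,D_\ell$.

Fix $y\in\mathbb S$ and condition on all sign matrices except $D_t$. Then
$$\langle y,F_tD_tf^t\rangle=\sum_i(D_t)_{ii}\,(F_t^Ty)_i\,f^t_i$$
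is a sum of independent signs whose squared coefficients add up to at most $1/(\delta n)$. Applying Theorem A.4(a) with threshold $\varepsilon/(4\ell)$ for each $t$, we get
$$\mathbb P\big(|\langle y,Fx\rangle|>\varepsilon/2\big)\le2\ell\exp\Big(-\frac{\delta\varepsilon^2n}{32\ell^2}\Big).$$

Now let $y$ range over the nets of Lemma A.6 with $\xi=1/2$. If $\beta$ is small enough, the union bound remains exponentially small. The claim follows because $|(Fx)_T|$ is at most twice the maximum of $|\langle y,Fx\rangle|$ over a $\frac12$-net of the unit vectors supported in $T$. □

We can now compare cheap rotations with Haar rotations.

**Theorem 3.4.** *For every $\varepsilon\in(0,1)$, there is $C(\varepsilon)$ with the following property. For large $n$, there is a random orthogonal matrix $Q$, always of cost at most $C(\varepsilon)\,n\log n$, such that*
$$\mathbb P(Qx\in Z)\le2\sigma(Z_\varepsilon)+\varepsilon^n$$
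*for every $x\in\mathbb S$ and every closed set $Z\subset\mathbb S$.*

*Proof.* Take $F$ and $\beta$ from Lemma 3.3 with accuracy $\varepsilon/16$. Put $b=\lceil256/(\beta\varepsilon^2)\rceil$. Partition $[n]$ into blocks of sizes $n_u\in[b,2b]$, so that there are at most $n/b$ blocks. Write $v_u$ for block $u$ of a vector $v$, and define
$$\Theta=\{v:\ |v_u|^2=n_u/n\ \text{ for all }u\}\subset\mathbb S .$$
This is a product of spheres. Let $\mu$ be the product of their uniform measures. For $v\in\mathbb S$,
$$\operatorname{dist}(v,\Theta)^2=\sum_u\Big(|v_u|-\sqrt{\tfrac{n_u}n}\Big)^2\le\sum_u\frac n{n_u}\Big(|v_u|^2-\frac{n_u}n\Big)^2. \tag{4}$$

*Comparing $\mu$ with $\sigma$.* Let $\theta$ have law $\sigma$. The beta variable $|\theta_u|^2$ has mean $n_u/n$ and variance at most $2n_u/n^2$. By (4), $\mathbb E\operatorname{dist}(\theta,\Theta)^2\le2/b$. So $\operatorname{dist}(\theta,\Theta)\le\varepsilon/2$ with probability at least $1/2$.

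The nearest point of $\Theta$ is obtained by rescaling the blocks of $\theta$. It has law $\mu$ and is independent of the block norms, which determine the distance. Therefore
$$\mu(Y)\le2\sigma(Y_{\varepsilon/2})\qquad\text{for every closed }Y\subset\mathbb S. \tag{5}$$

*Moving close to $\Theta$.* Let $\Pi$ be a uniformly random permutation matrix, independent of $F$. We claim that there is $c'=c'(\varepsilon)>0$ such that, for large $n$ and all $x\in\mathbb S$,
$$\mathbb P\big(\operatorname{dist}(\Pi Fx,\Theta)>\varepsilon/2\big)\le e^{-c'n}. \tag{6}$$

Condition on a matrix $F$ for which the event of Lemma 3.3 holds. Set the $\lfloor\beta n\rfloor$ entries of $Fx$ of largest absolute value to zero and normalize. This gives $v\in\mathbb S$ with $|Fx-v|\le\varepsilon/8$ and $\|v\|_\infty\le2/\sqrt{\beta n}$.

The variable $|(\Pi v)_u|^2$ is a sum of $n_u$ samples drawn without replacement from the numbers $v_i^2$. Its mean is $n_u/n$, and its variance is at most $\frac{n_u}n\sum_iv_i^4\le4n_u/(\beta n^2)$. By (4), the variable
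$$X=\operatorname{dist}(\Pi v,\Theta)^2=2-2\sum_u\sqrt{n_u/n}\,|(\Pi v)_u|$$
has mean at most $4/(\beta b)\le\varepsilon^2/64$.

A transposition changes at most two block norms, each by at most $\|v\|_\infty$. So it changes $X$ by at most $8\sqrt{2b/\beta}\,/n$. By Theorem A.4(b), we have $X\le\varepsilon^2/16$ except with exponentially small probability. Since $\varepsilon/4+\varepsilon/8\le\varepsilon/2$, this proves (6).

*Repetition.* Let $O$ be block diagonal, with independent Haar-distributed orthogonal blocks. Its cost is at most $bn$. Choose an integer $h$ with $e^{-c'h}\le\varepsilon$. Using independent copies of all three matrices, put
$$V_t=O^{(t)}\Pi^{(t)}F^{(t)},\qquad Q=V_h\cdots V_1 .$$
The cost of $Q$ is as required.

Call round $t$ *successful* if $\Pi^{(t)}F^{(t)}V_{t-1}\cdots V_1x$ is within distance $\varepsilon/2$ of $\Theta$. By (6), applied conditionally on the earlier rounds, all rounds fail with probability at most $e^{-c'hn}\le\varepsilon^n$.

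The event that $t$ is the first successful round does not depend on $O^{(t)}$. On this event, condition on all random matrices except $O^{(t)}$. Let $v\in\Theta$ witness the success, and put $V=V_h\cdots V_{t+1}$. Then $O^{(t)}v$ has law $\mu$, and $Qx\in Z$ implies $O^{(t)}v\in(V^{-1}Z)_{\varepsilon/2}$. By (5), the conditional probability of $Qx\in Z$ is at most
$$2\sigma\big((V^{-1}Z)_\varepsilon\big)=2\sigma(Z_\varepsilon).$$
The events for different $t$ are disjoint, so the theorem follows. □

## 4 Ratio Approximation

We first treat two sets.

**Theorem 4.1.** *There is an absolute constant $C$ such that, for large $n$, some orthogonal matrix $Q$ of cost at most $Cn\log n$ satisfies*
$$\max(\|x\|_1,\|Qx\|_1)\ge\frac{\sqrt n}{11}\,|x|\qquad\text{for all }x\in\mathbb R^n.$$
*In particular, $\rho(n,2,Cn\log n)\ge1/11$.*

*Proof.* We combine Theorem 3.4 with a volume argument in the manner of Szarek [23]. Let $\mathcal C=\{x:\|x\|_1\le\sqrt n\}$, which contains $\mathcal B$. By Stirling's formula, $\operatorname{vol}\mathcal C\le\nu^n\operatorname{vol}\mathcal B$ for large $n$, where $\nu=\sqrt{2e/\pi}$.

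Put $Z(t)=\mathbb S\cap t\mathcal C$. The segments from the origin to $Z(t)$ lie in $t\mathcal C$, so $\sigma(Z(t))\le(\nu t)^n$. Moreover, $Z(t)_\varepsilon\subset Z(t+\varepsilon)$.

Let $\rho=1/11$ and $\omega=1+\sqrt2$. Let $\mathcal N$ be a maximal $\sqrt2\rho$-separated subset of $Z(\rho)$. The open balls of radius $\rho/\sqrt2$ around its points are disjoint and lie in $(\rho+\rho/\sqrt2)\mathcal C$. Hence $|\mathcal N|\le(\nu\omega)^n$.

If both $x$ and $Qx$ lie in $Z(\rho)$, then $Qx'\in Z(\omega\rho)$ for some $x'\in\mathcal N$. Take $Q$ from Theorem 3.4 with $\varepsilon=1/100$. The probability that such an $x'$ exists is at most
$$(\nu\omega)^n\Big(2\big(\nu(\omega\rho+\varepsilon)\big)^n+\varepsilon^n\Big)\le2\cdot0.96^n+0.04^n,$$
which is less than 1 for large $n$. This proves the inequality. The last statement follows from (1) with $Q_1=I$ and $Q_2=Q$. □

More sets give a better constant.

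**Theorem 4.2.** *For every $\varepsilon\in(0,1/2)$, there are $k$ and $C$ such that, for large $n$, some orthogonal matrices $Q_1,\dots,Q_k$ of total cost at most $Cn\log n$ satisfy*
$$\bigg|\frac1{k\sqrt n}\sum_{j=1}^k\|Q_jx\|_1-\sqrt{\frac2\pi}\,|x|\bigg|\le\varepsilon|x|\qquad\text{for all }x\in\mathbb R^n .$$
*In particular, $\rho(n,k,Cn\log n)\ge\sqrt{2/\pi}-\varepsilon$.*

*Proof.* The function $g(x)=\|x\|_1/\sqrt n$ is 1-Lipschitz and maps $\mathbb S$ to $[0,1]$. Its mean on $\mathbb S$ tends to $\sqrt{2/\pi}$. Put $\xi=\varepsilon/5$ and
$$Z=\{\theta\in\mathbb S:\ |g(\theta)-\sqrt{2/\pi}|\ge3\xi\}.$$
For large $n$, the function $g$ differs from its mean by at least $\xi$ on $Z_\xi$. Take $Q$ from Theorem 3.4 with accuracy $\xi$. By Theorem A.4(c), there is $c=c(\varepsilon)>0$ with $\mathbb P(Qx\in Z)\le e^{-cn}$ for all $x\in\mathbb S$ and large $n$.

Let $Q_1,\dots,Q_k$ be independent copies of $Q$. For fixed $x$, the probability that $Q_jx\in Z$ for at least $\xi k$ indices is at most $2^ke^{-c\xi kn}$.

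Choose $k$ with $e^{c\xi k}>3/\xi$. For large $n$, some choice of the matrices avoids this event at every point of a $\xi$-net of $\mathbb S$ of size at most $(3/\xi)^n$. At these points, $\frac1k\sum_jg(Q_jx)$ is within $4\xi$ of $\sqrt{2/\pi}$. This average is 1-Lipschitz, so it is within $5\xi$ on all of $\mathbb S$. The last statement follows from (1). □

## 5 Lower Bounds

We now allow arbitrary widths and budgets. Consider a feasible solution of (AP-R$(k,r)$) with $\rho>0$. The inclusion $\rho\mathcal B\subset\mathcal U(a^j,\Gamma_j)$ gives $a^j_i\ge\rho$. It also shows that the vector $w^j$ with entries $w^j_i=\rho/(\Gamma_ja^j_i)$ satisfies $|w^j|\le1$, as one sees by testing the point $\rho w^j/|w^j|$.

Since the intersection lies in $\mathcal B$, we obtain for all $x$
$$\rho|x|\le\max_{j\in[k]}g_j(x),\qquad g_j(x)=\max\Big(\|Q_jx\|_\infty,\ \sum_iw^j_i|(Q_jx)_i|\Big). \tag{7}$$

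**Theorem 5.1.** *For all $n,k,r$ and all $s$ with $1\le s<n^{2/3}$,*
$$\rho(n,k,r)\le\sqrt{\frac{2r}{n\log(n/s^{3/2})}}+\frac{\sqrt{8k}}{s^{1/4}} .$$
*In particular, for fixed $k$ and $\rho>0$, the ratio $\rho$ requires $r\ge(\rho^2/2-o(1))\,n\log n$.*

*Proof.* We test (7) on a random sparse vector. Put $p=s/n$. Let the entries of $x$ be independent, equal to each of $\pm1$ with probability $p/2$, and zero otherwise. Then $\mathbb E|x|^2=s$.

Put $\tau=\sqrt{s^{3/2}/n}<1$. Write $Q_j=Q_j'+Q_j''$, where $Q_j'$ keeps the entries of absolute value greater than $\tau$. With $v^j_l=\sum_iw^j_i|(Q'_j)_{il}|$, we have
$$g_j(x)\le\|Q_jx\|_\infty+\sum_lv^j_l|x_l|+|Q_j''x| .$$
We bound the second moment of each term.

Every row of $Q_j$ is a unit vector, so $\mathbb E(Q_jx)_i^4\le p+3p^2\le4p$. Therefore
$$\mathbb E\|Q_jx\|_\infty^2\le(4pn)^{1/2}=2\sqrt s .$$

All absolute row and column sums of $Q_j'$ are at most $1/\tau$. By Schur's test, $|v^j|\le1/\tau$. Hence
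$$\mathbb E\Big(\sum_lv^j_l|x_l|\Big)^2\le(p+p^2n)|v^j|^2\le\frac{2s^2}{n\tau^2}=2\sqrt s .$$

By Lemma A.7, the squares of the entries of $Q_j''$ add up to at most $2\operatorname{cost}(Q_j)/\log(1/\tau^2)$. Thus
$$\mathbb E|Q''_jx|^2\le\frac{2p\operatorname{cost}(Q_j)}{\log(1/\tau^2)} .$$

By (7) and the triangle inequality,
$$\rho\sqrt s\le\Big(\mathbb E\sum_jg_j(x)^2\Big)^{1/2}\le2\sqrt{2k\sqrt s}+\sqrt{\frac{2pr}{\log(1/\tau^2)}} .$$
Dividing by $\sqrt s$ proves the bound. For the last statement, take $s=\log n$. □

**Theorem 5.2.** *If $\log k=o(n)$, then $\rho(n,k,r)\le\sqrt{2/\pi}+o(1)$, uniformly in $r$.*

*Proof.* The right-hand side of the inequality in (7) is the maximum of the $k(n+1)$ functions $|(Q_jx)_i|$ and $\sum_iw^j_i|(Q_jx)_i|$. Each is 1-Lipschitz and has mean on $\mathbb S$ at most
$$\sqrt n\int|\theta_1|\,d\sigma(\theta)=\sqrt{2/\pi}+o(1).$$
By Theorem A.4(c) and a union bound, there is a point of $\mathbb S$ at which none of them exceeds its mean by more than $O(\sqrt{\log(kn)/n})=o(1)$. Insert this point into (7). □

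## 6 General Ellipsoids

Let $\mathcal E=\{x:(x-a^0)^TM(x-a^0)\le1\}$, where $M=L^TL$ and $L$ is invertible. The substitution $y=L(x-a^0)$ maps $\mathcal E$ to $\mathcal B$, so all preceding results apply in the coordinates $y$. In the original coordinates, the sets are affine images of bounded uncertainty sets.

**Corollary 6.1.** *For large $n$, with $Q$ from Theorem 4.1, the polytope*
$$\mathcal P=\Big\{x:\ \|L(x-a^0)\|_1\le\tfrac{\sqrt n}{11},\ \ \|QL(x-a^0)\|_1\le\tfrac{\sqrt n}{11}\Big\}$$
*satisfies $a^0+\frac1{11}(\mathcal E-a^0)\subset\mathcal P\subset\mathcal E$. It has a linear description with auxiliary variables that uses $4n+2$ inequalities and $O(n\log n)$ nonzero coefficients besides those of $L$.*

*Proof.* The inclusions follow from (1). Each $\ell_1$-constraint needs $2n+1$ inequalities. Each plane rotation is expressed by two new variables and two equations with three terms each. □

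## 7 Conclusions

For two rotated bounded uncertainty sets and any fixed ratio in $(0,1/11]$, the least number of plane rotations is $\Theta(n\log n)$. The same order holds for every fixed ratio in $(0,\sqrt{2/\pi})$ with a sufficiently large fixed number of sets. Larger fixed ratios are impossible in high dimensions with subexponentially many sets.

Two questions remain. First, what is the best ratio for $n\le r=o(n\log n)$? For fixed $k$, Theorem 5.1 shows that it tends to zero, but we do not know the rate.

Second, do $O(n\log n)$ independent, uniformly chosen plane rotations give a constant ratio with two sets? This is the sampler used in [8], known as Kac's walk. It mixes on the sphere in $O(n\log n)$ steps [21] and supports fast dimension reduction [16]. However, it leaves a given coordinate untouched with probability $(1-2/n)^r$. It therefore cannot satisfy the inequality of Theorem 3.4 with $o(n^2)$ steps, and a different argument would be needed.

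## A Appendix

The first four statements are quoted from the literature.

**Theorem A.1** (special case of the uniform operator law of large numbers in [22]). *There is an absolute constant $c_0>0$ with the following property. Let $N$ be large, and let $H$ be an orthogonal $N\times N$ matrix with entries $\pm N^{-1/2}$. Let $\Omega$ contain each index independently with probability $1/4$. Then*
$$\mathbb E\,\sup_z\big|\,4|(Hz)_\Omega|^2-1\big|\le1/8,$$
*where $z$ ranges over the $(c_0N/\log^4N)$-sparse unit vectors.*

**Theorem A.2** (Kashin [17]). *There is an absolute constant $\kappa\in(0,1)$ such that for every $d$ some linear map $K_d:\mathbb R^d\to\mathbb R^{2d}$ satisfies $|K_dz|=|z|$ and $\|K_dz\|_1\ge\kappa\sqrt{2d}\,|z|$ for all $z$.*

**Theorem A.3** (Margulis, Gabber–Galil; see [13, Section 8]). *For every square number $q$, there is a symmetric nonnegative integer $q\times q$ matrix with row sums 8 whose norm on the orthogonal complement of the all-ones vector is at most $5\sqrt2$.*

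**Theorem A.4** (Hoeffding, Maurey, Lévy; see [19]). *There is an absolute constant $c>0$ such that the following hold for all $t>0$.*

(a) *For independent uniform signs $\epsilon_i$ and a vector $a\neq0$,*
$$\mathbb P\Big(\Big|\sum_i\epsilon_ia_i\Big|\ge t\Big)\le2e^{-t^2/(2|a|^2)}.$$

(b) *If a function $X$ of a uniform permutation of $[n]$ changes by at most $\Delta$ under every transposition, then*
$$\mathbb P(|X-\mathbb EX|\ge t)\le2e^{-ct^2/(n\Delta^2)}.$$

(c) *If $g:\mathbb S\to\mathbb R$ is 1-Lipschitz, then*
$$\sigma\Big(\Big|g-\int g\,d\sigma\Big|\ge t\Big)\le2e^{-cnt^2}.$$

**Lemma A.5.** *Let $s>0$, and let $f$ arise from a vector $v$ by setting the $\lfloor s\rfloor$ entries of largest absolute value to zero. Then $\|f\|_\infty\le|v|/\sqrt s$ and $|f|\le\|v\|_1/\sqrt s$.*

*Proof.* If $f\ne0$, more than $s$ entries of $v$ have absolute value at least $\|f\|_\infty$. This gives the first bound, and also $\|f\|_\infty\le\|v\|_1/s$. Now use $|f|^2\le\|f\|_\infty\|v\|_1$. □

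**Lemma A.6.** *Let $\beta,\xi\in(0,1)$ and $\beta n\ge1$. For each $T\subset[n]$ of size $\lfloor\beta n\rfloor$, one can choose a $\xi$-net of the unit vectors supported in $T$ so that the nets have at most $(3e/(\beta\xi))^{\beta n}$ points in total. For fixed $\xi$ and $c>0$, this is less than $e^{cn}$ if $\beta$ is small enough.*

*Proof.* There are at most $(e/\beta)^{\beta n}$ sets $T$. By comparing volumes, a maximal $\xi$-separated subset of the unit sphere of $\mathbb R^d$ has at most $(3/\xi)^d$ points. Finally, $\beta\log(3e/(\beta\xi))\to0$ as $\beta\to0$. □

**Lemma A.7** (Ailon [1]). *Every orthogonal matrix $Q$ satisfies*
$$\sum_{i,l}Q_{il}^2\log(1/Q_{il}^2)\le2\operatorname{cost}(Q),$$
*where zero entries contribute zero.*

*Proof.* The sum vanishes for a sign matrix. A plane rotation of rows $i$ and $j$ preserves $t_l=Q_{il}^2+Q_{jl}^2$ for every column $l$. Both before and after the rotation, the contribution of these two entries lies between $t_l\log(1/t_l)$ and $t_l\log(1/t_l)+t_l$. So each plane rotation increases the sum by at most $\sum_lt_l=2$. □
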